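# Worst-Case Transients of Adaptive Frequency Control with Predictions: a Volume-Growth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive controllers can restore the frequency of a power system under time-varying net load by learning the coefficients of a load forecast at each bus. Their guarantee comes from an energy function that sums the errors of all $n$ buses. The resulting bound for one bus deteriorates with $n$ and, for exact predictions, ignores damping. It is natural to suspect that it is conservative.

This paper determines how far the bound can be improved for the nonlinear lossless swing model with bounded degrees, uniformly bounded parameters and Lipschitz monotone base controllers. Suppose each bus has initial errors at most $\epsilon$ and prediction errors at most $\bar w$. While it remains small, the worst-case frequency deviation up to time $T\ge6$ is $\sqrt{(\epsilon^2+\bar w^2T)N(T)}$, where $N$ measures the volume growth of the network. This holds up to constant factors in the value and in the argument of $N$. The lower bound uses diagonal adaptation gains and one adversarially chosen feature per bus, with any prescribed bound on its amplitude and slope. Even with exact predictions, such features turn errors of order $n^{-1/2}$ into a pole slip. On large binary trees they cause a slip in time $O(\log(1/\epsilon))$.

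## I. Introduction

Decentralized integral control restores the frequency of a lossless power system when the net load is constant [2]. For time-varying net load, Cui, Shi, Shi and Zhang [1] write the injection at each bus as an unknown combination of known features and adapt the coefficients using the local frequency. They prove frequency restoration from a region of initial states on which an energy function keeps all line angles within $\pm\pi/2$. They leave the effect of prediction errors open.

The energy function is a sum over the network. If each of $n$ buses has coefficient error $\epsilon$, it bounds the deviation at one bus only by a multiple of $\epsilon\sqrt n$. Attaining this bound would require the errors of distant buses to cross many damped buses and meet at one place. One might therefore hope for a guarantee that is uniform in the network size, in the spirit of scalable input-to-state stability [3].

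Existing results do not settle this question. For a single adaptive loop, transient upper bounds are given in [4], and disturbances are known to cause drift and bursting under poor excitation [5], [6]. The closest precedent for our lower bound is Tsakalis [6], who derives worst-case performance limits from a bursting scenario driven by perturbations. Chitour, Mason and Prandi [7] treat the regressor as a control input to find the worst decay rate of a gradient flow. Dimension-dependent limits of local feedback are known for linear time-invariant networks [8]. A sequel to [1] studies prediction errors in voltage control, using a forgetting factor and Euclidean norms [9]. To our knowledge, the transport of coefficient errors between buses has not been quantified.

In this paper, we prove matching upper and lower bounds on the worst-case transient of the controller of [1], for lossless networks with bounded degrees and parameters. The upper bound holds for all features, as long as the bound is below a fixed angle margin. It replaces $n$ by a Gaussian-weighted count of nearby buses and covers prediction errors. The lower bound, for diagonal gains and adversarial features, shows that only its constants can be improved. Unlike bursting driven by perturbations, the amplification also occurs with an exact load model. When the features have no prescribed amplitude or slope bound and every bus starts with a coefficient error, we further show that the energy function gives the exact worst case under exact predictions.

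The proofs borrow three ideas. The adaptive law is a lossless interconnection (see, e.g., [10]), and we use it as an energy tank in the sense of [11]. We move energy by slow cycles, as in adiabatic pumping [12]. The upper bound adapts the Gaussian weights of the integral maximum principle for heat equations [13].

## II. Model and Problem Formulation

### A. Notations

The network is a connected graph with $n\ge2$ buses. We write $i\sim j$ for neighbors, $\operatorname{dist}(i,j)$ for graph distance, and $\mathcal B(o,r)$ for the set of buses within distance $r$ of $o$. Angle differences are $\theta_{ij}=\theta_i-\theta_j$. A *flow* is a family $F_{ij}=-F_{ji}$ supported on the lines, and $(\operatorname{div}F)_i=\sum_{j\sim i}F_{ij}$.

The positive constants $c,C$ may change from line to line. They depend only on the numbers $\Lambda$ and $\nu$ introduced below, and $\asymp$ denotes equality up to such constants.

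### B. Model

We use the model and controller of [1], with an added prediction error $w_i$:

$$
\begin{aligned}
&\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=p_i(t)-D_i\omega_i-u_i-\sum_{j\sim i}B_{ij}\sin\theta_{ij},\\
&p_i(t)=p_i^*+\boldsymbol\phi_i(t)^\top\boldsymbol a_i+w_i(t),\\
&u_i=\hat u_i(\omega_i)+\boldsymbol\phi_i(t)^\top\hat{\boldsymbol a}_i,\qquad \dot{\hat{\boldsymbol a}}_i=\omega_i\boldsymbol A_i\boldsymbol\phi_i(t).
\end{aligned}\tag{1}
$$

Here $\boldsymbol\phi_i$ is the feature vector, $\boldsymbol a_i$ is unknown, $\boldsymbol A_i\succ0$ is the adaptation gain and $\hat u_i$ is the base controller. The setpoint satisfies $p_i^*=\sum_{j\sim i}B_{ij}\sin\theta^*_{ij}$.

**Assumption 1.** For an integer $\Lambda\ge2$, all degrees are at most $\Lambda$. The numbers $M_i$, $D_i$, $B_{ij}$ and the eigenvalues of $\boldsymbol A_i$ lie in $[1/\Lambda,\Lambda]$. Each $\hat u_i$ is nondecreasing and $\Lambda$-Lipschitz, with $\hat u_i(0)=0$. Every line has $|\theta^*_{ij}|\le\pi/2-1/\Lambda$.

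This covers droop control and Lipschitz monotone neural networks. The role of $\Lambda$ is to let us compare networks of different sizes.

Let $x_i=\theta_i-\theta_i^*$ and $\tilde{\boldsymbol a}_i=\hat{\boldsymbol a}_i-\boldsymbol a_i$. Define

$$
R_i(\omega)=D_i\omega+\hat u_i(\omega),\qquad P_{ij}=B_{ij}(\sin\theta_{ij}-\sin\theta^*_{ij}).
$$

Then $\omega^2/\Lambda\le\omega R_i(\omega)\le2\Lambda\omega^2$, and (1) becomes

$$
M_i\ddot x_i=w_i-R_i(\dot x_i)-\boldsymbol\phi_i^\top\tilde{\boldsymbol a}_i-\sum_{j\sim i}P_{ij},\qquad \dot{\tilde{\boldsymbol a}}_i=\dot x_i\boldsymbol A_i\boldsymbol\phi_i. \tag{2}
$$

For measurable, locally bounded features and errors, solutions are unique and exist for all time. The bus and line energies

$$
Q_i=\tfrac12M_i\omega_i^2+\tfrac12\tilde{\boldsymbol a}_i^\top\boldsymbol A_i^{-1}\tilde{\boldsymbol a}_i,\qquad
W_{ij}=B_{ij}\int_0^{x_i-x_j}\big(\sin(\theta^*_{ij}+u)-\sin\theta^*_{ij}\big)\,du
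$$

satisfy

$$
\dot Q_i=\omega_i\Big(w_i-R_i(\omega_i)-\sum_{j\sim i}P_{ij}\Big),\qquad \dot W_{ij}=P_{ij}(\omega_i-\omega_j). \tag{3}
$$

The energy function of [1] is $V=\sum_iQ_i+\sum_{\{i,j\}}W_{ij}$. With exact predictions, $\dot V=-\sum_i\omega_iR_i(\omega_i)\le0$.

### C. Worst-case transient performance

The network is *secure* when $|\theta_{ij}|<\pi/2$ on every line, which is the angle assumption of [1]. A *pole slip* is an excursion of $2\pi$ in a line angle.

An *$(\epsilon,\bar w)$-scenario* is a choice of features, prediction errors and initial state such that

$$
|x_i(0)|,\ |\omega_i(0)|,\ \|\tilde{\boldsymbol a}_i(0)\|\le\epsilon,\qquad |w_i(t)|\le\bar w\qquad\text{for all }i,t.
$$

We ask how large the frequency nadir and the angle deviations can become by time $T$. The answer depends on the graph through

$$
N(s)=\max_{o}\ \max_{r\ge0}\ |\mathcal B(o,r)|\,e^{-r^2/s}. \tag{4}
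$$

The maximum is attained at an integer $r$. The function $N$ is nondecreasing, and $1\le N(s)\le n$.

## III. Coefficient Errors as Stored Energy

This section shows how features can make the closed loop follow a prescribed path. We then use one such path to move energy across a line.

### A. Generating features from trajectories

As in [1], the features include the constant $1$. The lower bounds need only one more feature.

**Assumption 2.** $\boldsymbol\phi_i=(1,\psi_i)$ and $\boldsymbol A_i=\operatorname{diag}(\alpha_i,\beta_i)$.

Diagonal gains are the ones trained in [1]. Longer feature vectors with diagonal gains are covered by setting the other features to zero. Fix $\nu\in(0,1]$. We call the features *gentle* if every $\psi_i$ is $\nu$-Lipschitz and $|\psi_i|\le\nu$.

Write $\tilde{\boldsymbol a}_i=(y_i,z_i)$, and call $E_i=z_i^2/(2\beta_i)$ the *stored energy* of bus $i$.

**Proposition 1 (Realization of a path).** *Let Assumptions 1 and 2 hold and let $\boldsymbol w=0$. Let $\boldsymbol x(\cdot)$ be a smooth path on $[t_0,t_1]$ that matches the angles and frequencies at $t_0$. Define*

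$$
\begin{aligned}
y_i(t)&=y_i(t_0)+\alpha_i\big(x_i(t)-x_i(t_0)\big),\\
g_i&=-M_i\ddot x_i-R_i(\dot x_i)-y_i-\sum_{j\sim i}P_{ij},\\
E_i(t)&=E_i(t_0)+\int_{t_0}^t g_i\dot x_i\,dt'.
\end{aligned}\tag{5}
$$

*If all $E_i$ are positive on $[t_0,t_1]$, then there are Lipschitz features for which $\boldsymbol x(\cdot)$ solves (2), with stored energies $E_i$.*

*Proof.* Put $z_i=\pm\sqrt{2\beta_iE_i}$, with the sign of $z_i(t_0)$, and $\psi_i=g_i/z_i$. The first equation of (2) holds because $\psi_iz_i=g_i$. Also $\dot y_i=\alpha_i\dot x_i$, and $z_i\dot z_i=\beta_ig_i\dot x_i$ gives $\dot z_i=\beta_i\psi_i\dot x_i$. ∎

These features are fixed functions of time, computed in advance. No linearization or averaging is involved.

### B. Intuition on the transport of errors

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Suppose the system is at rest, with angle $\bar\theta_{ij}$ on the line $\{i,j\}$.

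A *square from $i$ to $j$* with side $h$ has four legs: raise $x_i$ by $h$, raise $x_j$ by $h$, lower $x_i$ by $h$, and lower $x_j$ by $h$. Each leg lasts a time $\tau\ge1$ and has the shape $h\zeta(t/\tau)$. All other neighbors of $i$ and $j$ stay still.

**Lemma 1 (Energy moved by a square).** *Over a square, the energies in (5) change by*

$$
\Delta E_i=-J-\ell_i,\qquad \Delta E_j=J-\ell_j,\qquad J=2B_{ij}\cos\bar\theta_{ij}\,(1-\cos h),
$$

*where $0\le\ell_i,\ell_j\le Ch^2/\tau$. A bus that does not move keeps its stored energy.*

*Proof.* The terms $M_i\ddot x_i\dot x_i$, $y_i\dot x_i$ and $P_{ik}\dot x_i$ with $k\ne j$ integrate to zero over the cycle. Damping contributes $\ell_i=\int\dot x_iR_i(\dot x_i)\,dt\le Ch^2/\tau$. The first and third legs give

$$
\oint P_{ij}\,dx_i=B_{ij}\int_0^h\big(\sin(\bar\theta_{ij}+u)-\sin(\bar\theta_{ij}-u)\big)\,du=J.
$$

Bus $j$ is treated in the same way, using $\oint P_{ij}\,dx_i+\oint P_{ji}\,dx_j=\oint dW_{ij}=0$. ∎

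The transfer $J$ does not depend on $\tau$, while the loss is of order $1/\tau$. Crossing $r$ lines in time $T$ should therefore retain a fraction $e^{-Cr^2/T}$ of the energy, which suggests (4).

The difficulty is that gentle features supply a force of at most $\nu|z_i|$. A bus with little stored energy cannot stay still next to a bus that makes large squares. We overcome this by moving the energy in clouds that vary by a bounded factor between neighbors.

## IV. Limits of the Adaptive Controller

### A. The volume-growth law

**Theorem 1.** *Let Assumption 1 hold. There are $c,C>0$, depending only on $\Lambda$ and $\nu$, with the following properties. For $\epsilon,\bar w\ge0$ and $T\ge6$, put*

$$
\rho=\sqrt{\epsilon^2+\bar w^2T},\qquad h_+=C\rho\sqrt{N(CT)},\qquad h_-=\min\big\{2\pi,\ c\rho\sqrt{N(cT)}\big\}.
$$

*(i) If $h_+<1/(2\Lambda)$, then every $(\epsilon,\bar w)$-scenario is secure on $[0,T]$. On this interval, all buses and lines satisfy*

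$$
|\omega_i|\le h_+,\qquad |\theta_{ij}-\theta^*_{ij}|\le h_+.
$$

*(ii) If Assumption 2 also holds, there are an $(\epsilon,\bar w)$-scenario with gentle features and $\boldsymbol x(0)=\boldsymbol\omega(0)=0$, and a bus $v$, such that*

$$
\max_{[0,T]}|\omega_v|\ge h_-,\qquad \max_{[0,T]}|\theta_{vj}-\theta^*_{vj}|\ge h_-\quad\text{for all }j\sim v.
$$

Part (ii) applies to every network and base controller allowed by the assumptions. When $h_-=2\pi$, it produces a pole slip. The next two subsections prove the theorem.

### B. Upper bound

The main tool is a weighted version of $V$ that concentrates on one bus as time advances.

**Lemma 2 (Local energy estimate).** *Let $T\ge1$ and $t_1\le T$. Suppose an $(\epsilon,\bar w)$-scenario has $|x_i-x_j|\le1/(2\Lambda)$ on all lines during $[0,t_1]$. Then, for every bus $o$,*

$$
Q_o(t_1)+\sum_{j\sim o}W_{oj}(t_1)\le C\rho^2N(CT).
$$

*Proof.* On $[0,t_1]$ we have $\cos\theta_{ij}\ge\sin(1/(2\Lambda))$. Hence

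$$
W_{ij}\asymp(x_i-x_j)^2,\qquad P_{ij}^2\le CW_{ij}. \tag{6}
$$

Let $\kappa=2\ln(2\Lambda)>2$. With $L$ to be chosen, define

$$
\Phi(r,s)=\kappa\big(\sqrt{r^2+s^2}-s\big),\qquad s(t)=1+L(t_1-t).
$$

Put $r_i=\operatorname{dist}(o,i)$ and $r_{ij}=\max(r_i,r_j)$, and let

$$
\lambda_i=e^{-\Phi(r_i,s)},\qquad \lambda_{ij}=e^{-\Phi(r_{ij},s)},\qquad k_{ij}=\frac{\kappa r_{ij}}{\sqrt{r_{ij}^2+s^2}}\le\kappa .
$$

The function $\Phi$ is increasing and convex in $r\ge0$, with slope $k_{ij}$ at $r_{ij}$. Therefore

$$
0\le\lambda_i-\lambda_{ij}\le k_{ij}\lambda_i,\qquad \lambda_i\le e^\kappa\lambda_{ij}.
$$

The inequality $1-u\ge(1-u^2)/2$ gives $-\partial_s\Phi\ge\kappa r^2/(2(r^2+s^2))$. Thus

$$
\dot\lambda_i\le0,\qquad \dot\lambda_{ij}\le-\frac{L}{2\kappa}k_{ij}^2\lambda_{ij}.
$$

Let $V_o=\sum_i\lambda_iQ_i+\sum_{\{i,j\}}\lambda_{ij}W_{ij}$. By (3),

$$
\dot V_o\le\sum_{\{i,j\}}\dot\lambda_{ij}W_{ij}+\sum_i\lambda_i\Big(\omega_iw_i-\frac{\omega_i^2}{\Lambda}\Big)-\sum_i\sum_{j\sim i}(\lambda_i-\lambda_{ij})P_{ij}\omega_i .
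$$

Young's inequality and (6) give

$$
\omega_iw_i\le\frac{\omega_i^2}{2\Lambda}+\frac{\Lambda\bar w^2}{2},\qquad
(\lambda_i-\lambda_{ij})|P_{ij}\omega_i|\le\frac{\lambda_i\omega_i^2}{2\Lambda^2}+Ck_{ij}^2\lambda_{ij}W_{ij},
$$

with $C$ independent of $L$. Since degrees are at most $\Lambda$, the terms in $\omega_i^2$ have a nonpositive sum. For $L$ large enough, so do the terms in $W_{ij}$. Hence $\dot V_o\le\frac\Lambda2\bar w^2\sum_i\lambda_i(0)$. Also $V_o(0)\le C\epsilon^2\sum_i\lambda_i(0)$, so

$$
V_o(t_1)\le C\rho^2\sum_i\lambda_i(0).
$$

It remains to bound this sum. With $S=4(1+L)T\ge4s(0)$,

$$
\Phi(r,s(0))\ge\frac{\kappa r^2}{r+2s(0)}\ge\min\Big\{\frac{\kappa r}{2},\ \frac{2r^2}{S}\Big\}.
$$

At most $\Lambda^r$ buses are at distance $r$ from $o$, so $\sum_ie^{-\kappa r_i/2}\le2$. Grouping the buses into shells of width $\sqrt S$ gives

$$
\sum_ie^{-2r_i^2/S}\le\sum_{k\ge0}\big|\mathcal B\big(o,(k+1)\sqrt S\big)\big|\,e^{-2k^2}\le N(S)\sum_{k\ge0}e^{(k+1)^2-2k^2}\le CN(S).
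$$

The lemma follows because $\lambda_o=1$ and $\lambda_{oj}\ge e^{-\kappa}$. ∎

By Lemma 2 and (6), the bounds in Theorem 1(i) hold as long as $|x_i-x_j|\le1/(2\Lambda)$ on all lines. Taking $C\ge2$, this condition holds strictly at time $0$. Since $h_+<1/(2\Lambda)$, equality cannot be reached on $[0,T]$. This proves part (i).

### C. Lower bound

A *profile* is a positive vector $\boldsymbol f$ with $f_i\le2\Lambda f_j$ whenever $i\sim j$. The system is *parked above $\boldsymbol f$* if $\boldsymbol x=\boldsymbol\omega=\boldsymbol y=0$ and $E_i\ge f_i$ for all $i$. In Lemmas 3 and 4 we take $\boldsymbol w=0$.

**Lemma 3 (Paths with gentle features).** *There is $\gamma_0=\gamma_0(\Lambda,\nu)>0$ with the following property. Let the system be parked above a profile $\boldsymbol f$ at $t_0$. Let $\boldsymbol x(\cdot)$ be smooth, vanish with all derivatives at $t_0$ and $t_1$, and satisfy*

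$$
\max_{0\le k\le3}\ \max_{[t_0,t_1]}|x_i^{(k)}|\le\sqrt{\gamma_0f_i},\qquad \int_{t_0}^{t_1}|\dot x_i|\,dt\le\sqrt{\gamma_0f_i} \tag{7}
$$

*for all $i$. Then the path is realized by gentle features that vanish at $t_0$ and $t_1$.*

*Proof.* Let $\gamma_0\le1$. The constants below do not depend on $\gamma_0$. We have $y_i=\alpha_ix_i$, $|P_{ij}|\le\Lambda|x_i-x_j|$ and $|\dot P_{ij}|\le\Lambda|\dot x_i-\dot x_j|$. Since $\boldsymbol f$ is a profile and $R_i$ is Lipschitz, (5) and (7) give

$$
|g_i|,\ |\dot g_i|\le C\sqrt{\gamma_0f_i}\quad\text{almost everywhere}.
$$

Thus $|E_i(t)-E_i(t_0)|\le C\gamma_0f_i$. For small $\gamma_0$ this implies $E_i\ge f_i/2$. Proposition 1 then applies, with $|z_i|\ge\sqrt{f_i/\Lambda}$. Finally,

$$
\psi_i=\frac{g_i}{z_i},\qquad \dot\psi_i=\frac{\dot g_i-\beta_i\psi_i^2\dot x_i}{z_i}
$$

are both bounded by $C\sqrt{\gamma_0}$, which is at most $\nu$ for small $\gamma_0$. At the endpoints, $g_i=0$. ∎

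One such path is a *burst of height $h$* at bus $v$. In a burst, $x_v$ rises as $h\zeta(t)$ during one time unit and returns during the next, while all other buses stay still. Every line at $v$ deviates by $h$, and $|\omega_v|\ge h$ at some instant.

By Lemma 3, there is $c_0=c_0(\Lambda,\nu)>0$ such that gentle features realize the burst whenever

$$
h\le c_0\sqrt{f_v}. \tag{8}
$$

Let $H=(2\pi/c_0)^2$, so that $f_v\ge H$ suffices for a pole slip. Let $\chi=2\Lambda^2$. The next lemma performs a square on every line in a time that does not depend on $n$.

**Lemma 4 (One round of transport).** *There is $\gamma=\gamma(\Lambda,\nu)>0$ with the following property. Let the system be parked above a profile $\boldsymbol f$ with $\max_if_i\le H$. Let $F$ be a flow with $|F_{ij}|\le\gamma\min(f_i,f_j)$, and let $\tau\ge1$. Then gentle features on an interval of length $4\chi\tau$, vanishing at its ends, leave the system parked above*

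$$
e^{-1/\tau}(\boldsymbol f-\operatorname{div}F).
$$

*Proof.* Say that two lines conflict if they have equal or adjacent endpoints. Each line conflicts with fewer than $\chi$ others. A greedy coloring therefore uses at most $\chi$ colors, with no conflict within a color.

Process the colors in turn, allowing time $4\tau$ for each. On all lines of the current color, simultaneously perform a square in the direction of $F$, with side $h_{ij}$ given by

$$
2B_{ij}\cos\theta^*_{ij}\,(1-\cos h_{ij})=|F_{ij}|.
$$

We have $B_{ij}\cos\theta^*_{ij}\ge c$ and $|F_{ij}|\le\gamma H$. For small $\gamma$, there is thus a solution $h_{ij}\in[0,1]$, and $h_{ij}^2\le C\gamma\min(f_i,f_j)$. Each bus takes part in at most $\Lambda$ squares, so (7) holds for small $\gamma$.

By Lemmas 1 and 3, the final stored energies satisfy

$$
E_i\ge f_i-(\operatorname{div}F)_i-C\gamma f_i/\tau .
$$

Take $\gamma$ so small that $C\gamma\le1/4$ and $\Lambda\gamma\le1/2$. Then $f_i-(\operatorname{div}F)_i\ge f_i/2$, and so

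$$
E_i\ge\Big(1-\frac1{2\tau}\Big)\big(f_i-(\operatorname{div}F)_i\big).
$$

Finally, $1-1/(2\tau)\ge e^{-1/\tau}$ for $\tau\ge1$. ∎

We next show that $O(r)$ such flows collect the energy of a ball of radius $r$ at its center.

**Lemma 5 (Transport plan).** *Let $m=\lceil52\Lambda^2/\gamma\rceil$. For every bus $o$ and integer $r\ge0$, there are profiles $\boldsymbol f^0,\dots,\boldsymbol f^{mr}$ and flows $F^0,\dots,F^{mr-1}$ such that*

$$
\max_if^0_i\le2,\qquad f^{mr}_o\ge\tfrac12|\mathcal B(o,r)|,
$$

$$
\boldsymbol f^{\ell+1}=\boldsymbol f^\ell-\operatorname{div}F^\ell,\qquad |F^\ell_{ij}|\le\gamma\min(f^\ell_i,f^\ell_j).
$$

*Proof.* Define the cloud centered at $v$ by

$$
K_v(i)=\frac{(2\Lambda)^{-\operatorname{dist}(v,i)}}{Z_v},\qquad Z_v=\sum_i(2\Lambda)^{-\operatorname{dist}(v,i)}\in[1,2].
$$

It is a profile of total mass one. Moreover $K_v(v)\ge1/2$ and $\sum_vK_v(i)\le2$. If $v\sim v'$, then $K_v$ and $K_{v'}$ are within a factor $4\Lambda$ of each other at every bus.

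Take a breadth-first tree rooted at $v$. Let $G^v$ be the flow in which each bus $i\ne v$ sends to its parent the $K_v$-mass of its subtree. Then $\operatorname{div}G^v=K_v-\mathbf 1_v$, where $\mathbf 1_v$ is the indicator of $v$. The subtree of $i$ has mass at most

$$
K_v(i)\sum_{k\ge0}\Lambda^k(2\Lambda)^{-k}=2K_v(i).
$$

A child has smaller $K_v$ than its parent. Hence $|G^v_{ij}|\le2\min(K_v(i),K_v(j))$ on every line.

For $v\sim v'$, let $G$ be $G^v-G^{v'}$ plus a unit flow from $v$ to $v'$. Then $\operatorname{div}G=K_v-K_{v'}$. Since $K_v(v')\ge1/(4\Lambda)$,

$$
|G_{ij}|\le(2+8\Lambda+4\Lambda)\min(K_v(i),K_v(j))\le13\Lambda\min(K_v(i),K_v(j)).
$$

Applying the flow $G/m$ a total of $m$ times turns $K_v$ into $K_{v'}$. Each intermediate vector $K$ is a convex combination of the two, so it is a profile and $K\ge K_v/(4\Lambda)$. Therefore $|G_{ij}|/m\le\gamma\min(K(i),K(j))$.

Now place one cloud at each bus of $\mathcal B(o,r)$. Move all clouds simultaneously along shortest paths to $o$, one line per $m$ steps, and leave each in place once it arrives. Let $\boldsymbol f^\ell$ and $F^\ell$ be the sums over all clouds. The profile condition and the flow bound are preserved by summation, and $\boldsymbol f^{mr}=|\mathcal B(o,r)|K_o$. ∎

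*Proof of Theorem 1(ii).* We may assume $\rho>0$. The construction has three steps.

*Step 1: charging.* We show that by time $T/3$ the system can have $\boldsymbol x=\boldsymbol\omega=\boldsymbol y=0$ and $E_i\ge2\mu$ for all $i$, where $\mu=c\rho^2$.

If $\epsilon^2\ge\bar w^2T$, take $\tilde{\boldsymbol a}_i(0)=(0,\epsilon)$ and $\boldsymbol w=0$. The claim then holds at time $0$.

Otherwise, start with all errors equal to zero. Fix a smooth, nonconstant, $1$-periodic function $\xi$ that vanishes with all derivatives at the integers and has $|\xi|,|\xi'|,|\xi''|\le1$. Let $I=\int_0^1(\xi')^2\,dt$ and $b=\bar w/(6\Lambda)$. For $t\in[k-1,k]$ and $1\le k\le\lfloor T/3\rfloor$, prescribe

$$
x_i(t)=b\,\xi(t),\qquad \psi_i(t)=\nu k^{-1/2}\xi'(t)
$$

at every bus. These features are gentle, and all $P_{ij}$ vanish. The adaptive law makes $z_i$ nondecreasing, with

$$
z_i(k)=\beta_ib\nu I\sum_{l=1}^kl^{-1/2},\qquad \sqrt k\le\sum_{l=1}^kl^{-1/2}\le2\sqrt k .
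$$

In particular $|\psi_iz_i|\le2\Lambda b$. The path solves (2) with

$$
w_i=M_i\ddot x_i+R_i(\dot x_i)+\alpha_ix_i+\psi_iz_i,\qquad |w_i|\le6\Lambda b=\bar w .
$$

At time $\lfloor T/3\rfloor\ge T/6$, we have $\boldsymbol x=\boldsymbol\omega=\boldsymbol y=0$ and $E_i\ge c\bar w^2T\ge c\rho^2/2$. Set $\boldsymbol w=0$ from then on.

*Step 2: gathering.* Let

$$
s=\frac{T}{12\chi m^2\ln(2\Lambda)},
$$

and choose $o$ and an integer $r$ attaining $N(s)$. Since $|\mathcal B(o,r)|\le(2\Lambda)^r$ and $N(s)\ge1$, we have $r\le s\ln(2\Lambda)$. Put $\tau=T/(12\chi mr)$ if $r\ge1$, and $\tau=1$ if $r=0$. Then

$$
\tau\ge1,\qquad 4\chi\tau\,mr\le T/3,\qquad mr/\tau\le r^2/s .
$$

Take the plan of Lemma 5. After Step 1 the system is parked above $\mu\boldsymbol f^0$.

Suppose it is parked above $\mu e^{-\ell/\tau}\boldsymbol f^\ell$ with $\ell<mr$. If this profile has an entry of at least $H$, stop. Otherwise apply Lemma 4 with the flow $\mu e^{-\ell/\tau}F^\ell$. This parks the system above $\mu e^{-(\ell+1)/\tau}\boldsymbol f^{\ell+1}$.

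If all $mr$ rounds are completed, the entry of the final profile at $o$ is at least

$$
\tfrac12\mu e^{-r^2/s}|\mathcal B(o,r)|=\tfrac12\mu N(s).
$$

In either case, by time $2T/3$ the system is parked above a profile whose entry at some bus $v$ is at least $\min\{H,\mu N(s)/2\}$.

*Step 3: release.* By (8), a burst of height $h_-$ at $v$ is now possible, provided the constant $c$ in $h_-$ is small enough. It ends by time $2T/3+2\le T$. Set the features $\psi_i$ to zero afterwards. They vanish at every junction between the pieces, so they are gentle throughout. ∎

**Remark 1.** The constructed trajectory ends at rest, so it is consistent with frequency restoration as proved in [1]. What cannot be made uniform in $n$ and $T$ is the bound on the nadir and the region in which the angle assumption is guaranteed.

**Remark 2.** When $\bar w=0$, the construction fixes only $\hat{\boldsymbol a}(0)-\boldsymbol a$. We may take $\boldsymbol a=0$. The net load is then constant, and the whole transient is caused by an irrelevant feature with initial weight $\epsilon$.

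### D. Exactness of the energy function

If the horizon is unlimited and the features need not be gentle, the constants can be found exactly. Let $\Theta$ be the open convex set of secure vectors $\boldsymbol x$. Since $y_i-\alpha_ix_i$ is conserved, a given initial state defines the potential

$$
U(\boldsymbol x)=\sum_{\{i,j\}}W_{ij}+\sum_i\frac{\big(y_i(0)+\alpha_i(x_i-x_i(0))\big)^2}{2\alpha_i}.
$$

Along trajectories, $V=\frac12\sum_iM_i\omega_i^2+U(\boldsymbol x)+\sum_iE_i$. The function $U$ is convex and coercive on $\overline\Theta$. Put $U_{\min}=\min_{\overline\Theta}U$ and $U_{\rm cr}=\min_{\partial\Theta}U$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\boldsymbol w=0$. Fix an initial state of energy $V_0$ with $\boldsymbol x(0)\in\Theta$ and $z_i(0)\ne0$ for all $i$. Let $\boldsymbol\psi$ range over all bounded Lipschitz functions.*

*(i) If $V_0>U_{\rm cr}$, some $\boldsymbol\psi$ makes the network insecure in finite time.*

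*(ii) If $V_0<U_{\rm cr}$, the network stays secure for every $\boldsymbol\psi$, and at every bus*

$$
\sup_{\boldsymbol\psi}\ \sup_{t\ge0}|\omega_i(t)|=\sqrt{2(V_0-U_{\min})/M_i}.
$$

Neither the threshold nor the nadir depends on the damping or on the base controller.

*Proof.* Security and the upper bound in (ii) follow from $\dot V\le0$. For the other claims we use three maneuvers. Each keeps all $E_i$ positive, so Proposition 1 applies, and each dissipates arbitrarily little energy. Constants in $O(\cdot)$ may depend on the network and on the states involved.

*Braking.* Take $\dot{\boldsymbol x}(t)=(1-\zeta(t/\delta))\boldsymbol\omega(0)$ on $[0,\delta]$. By (5),

$$
E_i(t)=E_i(0)+\tfrac12M_i\big(\omega_i(0)^2-\dot x_i(t)^2\big)+O(\delta).
$$

For small $\delta$, the system comes to rest in $\Theta$ with dissipation $O(\delta)$.

*Redistribution.* Let the system rest in $\Theta$ with stored energies $\boldsymbol E$, and let $\boldsymbol E'$ be a positive vector with the same sum. By connectivity, $\boldsymbol E'=\boldsymbol E-\operatorname{div}F$ for some flow $F$. Perform $k$ rounds. In each, visit the lines one at a time and transfer $F_{ij}/k$ by a square. Since $\cos\bar\theta_{ij}>0$, the sides are $O(k^{-1/2})$.

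By Lemma 1, the total dissipation is $O(1/\tau)$. After each round, the stored energies are within $O(1/\tau)$ of the segment from $\boldsymbol E$ to $\boldsymbol E'$. During a round they vary by $O(k^{-1/2})$, because the $g_i$ are bounded uniformly in $k$ and $\tau\ge1$. For large $k$ and $\tau$, they remain positive and end arbitrarily close to $\boldsymbol E'$.

*Walking.* Let the system rest in $\Theta$ with energy $V_1$, and let $\boldsymbol x'\in\overline\Theta$ have $U(\boldsymbol x')<V_1$. By convexity, there is $b>0$ such that $V_1-U\ge4nb$ on the segment to $\boldsymbol x'$. Cut this segment into finitely many pieces, on each of which $\int|\partial_iU|\,|dx_i|\le b$ for all $i$. Every piece starts in $\Theta$.

As long as the total dissipation is below $nb$, we have $\sum_iE_i\ge3nb$ at the start of a piece. Redistribute so that every $E_i\ge2b$, and traverse the piece with the shape $\zeta(t/\tau)$. Since $\partial_iU=y_i+\sum_{j\sim i}P_{ij}$, each $E_i$ changes by at most $b+O(1/\tau)$, and the dissipation is $O(1/\tau)$. Taking all maneuvers slow enough, we reach $\boldsymbol x'$ at rest with arbitrarily small loss.

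For (i), brake and then walk to a minimizer of $U$ on $\partial\Theta$.

For (ii), note that $U_{\min}<V_0<U_{\rm cr}$, so the minimizer of $U$ on $\overline\Theta$ lies in $\Theta$. Brake, walk to it, and redistribute so that $E_i$ is arbitrarily close to $V_0-U_{\min}$. Then accelerate bus $i$ alone by $\dot x_i=\omega'\zeta(t/\delta)$, where $\frac12M_i\omega'^2<E_i$. Its stored energy falls by at most $\frac12M_i\omega'^2+O(\delta)$, so it stays positive for small $\delta$. Hence every $\omega'$ below the claimed value is reached.

In both cases the pieces join smoothly, and we extend $\boldsymbol\psi$ by its final value. ∎

For example, start from $\boldsymbol x=\boldsymbol\omega=\boldsymbol y=0$ and $z_j=\epsilon$ at all buses. Below the threshold, the worst-case nadir at bus $i$ is exactly $\epsilon\big(M_i^{-1}\sum_j\beta_j^{-1}\big)^{1/2}$. Every bus contributes its full error energy, however distant it is.

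## V. Case Study

### A. Grids and radial networks

Let Assumptions 1 and 2 hold. Let $T^*$ be the infimum of the times at which some $(\epsilon,\bar w)$-scenario with gentle features is insecure. For $T\ge6$, Theorem 1 gives

$$
\rho^2N(CT)\le c\ \Longrightarrow\ T^*\ge T,\qquad\qquad \rho^2N(cT)\ge C\ \Longrightarrow\ T^*\le T. \tag{9}
$$

In the second case a pole slip is also possible by time $T$.

Every connected network has $n/e\le N(s)\le n$ for $s\ge n^2$. With exact predictions, it follows that $T^*=\infty$ if $\epsilon\le c/\sqrt n$, and $T^*<\infty$ if $\epsilon\ge C/\sqrt n$. Any $\bar w>0$ makes $T^*$ finite. For a fixed network with $\epsilon=0$, we get $T^*\asymp1/(n\bar w^2)$ as $\bar w\to0$.

In large networks, $T^*$ depends on the topology. The following orders hold for sufficiently small $\eta$ and $n\ge\eta^{-3}$.

| Network | $T^*$ for $\epsilon=\eta,\ \bar w=0$ | $T^*$ for $\epsilon=0,\ \bar w=\eta$ |
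|---|---|---|
| Path | $\eta^{-4}$ | $\eta^{-4/3}$ |
| Square grid | $\eta^{-2}$ | $\eta^{-1}$ |
| $d$-dimensional grid with equal sides | $\eta^{-4/d}$ | $\eta^{-4/(d+2)}$ |
| Complete binary tree | $\ln(1/\eta)$ | $\ln(1/\eta)$ |

For grids, $\max_o|\mathcal B(o,r)|\asymp\min\{n,(r+1)^d\}$. Thus $N(s)\asymp\min\{n,s^{d/2}\}$ for $s\ge1$, and (9) gives the first three rows.

For the tree, the bound $|\mathcal B(o,r)|\le(2\Lambda)^r$ implies $N(s)\le e^{Cs}$, so $T^*\ge c\ln(1/\eta)$. Conversely, some ball of radius $r=O(\ln(1/\eta))$ contains at least $\eta^{-3}$ buses. For $s=2r^2/\ln(1/\eta)$ this gives $\eta^2N(s)\ge\eta^{-1/2}$, so $T^*\le C\ln(1/\eta)$.

Faster volume growth therefore brings earlier failure. This is opposite to the behavior of network coherence in [8], which improves with the dimension.

### B. Comparison with integral control

To identify the cause of the amplification, we apply the same loads to the proportional-integral (PI) controller $u_i=\hat u_i(\omega_i)+\alpha_ix_i$. The next estimate uses the known monotonicity of overdamped second-order networks [14].

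**Proposition 2.** *Let Assumption 1 hold, let $\alpha_i\in[1/\Lambda,\Lambda]$, and put $S_i=\alpha_i+\sum_{j\sim i}B_{ij}$. Suppose that $\omega R_i(\omega)\ge2\sqrt{M_iS_i}\,\omega^2$ for all $i$ and $\omega$, and that $|p_i(t)-p_i^*|\le\bar p<1/(2\Lambda^2)$. Then PI control started from $\boldsymbol x=\boldsymbol\omega=0$ gives $|x_i|\le\Lambda\bar p$ and $|\omega_i|\le C\bar p$ for all time.*

*Proof.* Let $\tau_i=\sqrt{M_i/S_i}$ and $v_i=x_i+\tau_i\omega_i$. Write $R_i(\omega_i)=k_i(t)\omega_i$ with $k_i\ge2M_i/\tau_i$. While the network is secure, $P_{ij}=b_{ij}(t)(x_i-x_j)$ with $0\le b_{ij}\le B_{ij}$. Substitution gives $\tau_i\dot x_i=v_i-x_i$ and

$$
\frac{M_i}{\tau_i}\dot v_i=q_i(x_i-v_i)+\sum_{j\sim i}b_{ij}(x_j-v_i)-\alpha_iv_i+p_i-p_i^*,
$$

where $q_i=k_i/\tau_i-S_i-\alpha_i-\sum_{j\sim i}b_{ij}\ge0$. Hence $\max_i\max\{|x_i|,|v_i|\}$ cannot increase while it lies in $[\Lambda\bar p,1/(2\Lambda))$. It starts at zero, so it never exceeds $\Lambda\bar p$. Finally, $|\omega_i|\le2\Lambda\bar p/\tau_i$. ∎

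The scenarios of Theorem 1(ii) can be implemented with $\hat{\boldsymbol a}(0)=0$. Their loads then satisfy $|p_i-p_i^*|\le\max\{\nu\epsilon,\bar w\}$. Take $\bar w=0$, a small $\epsilon$, enough droop for Proposition 2, and any network with $n\ge C\epsilon^{-2}$ that satisfies Assumptions 1 and 2. There is then an exactly modeled load under which the adaptive controller slips a pole, while PI control keeps all deviations of order $\epsilon$ forever.

## VI. Conclusion

For lossless networks with bounded degrees and parameters, the worst-case transient of the adaptive law of [1] with diagonal gains is determined, up to constants, by the volume growth of the graph. On a finite horizon, the network size in the energy bound can be replaced by $N(CT)$ while the angles stay within a fixed margin. Gentle features rule out any further improvement beyond constants.

These are worst-case results. The features in the lower bounds differ between buses and are built with knowledge of the network, and the constants have not been optimized. Future directions include features shared by all buses, random features, and the effect of leakage or projection in the adaptive law.
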